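# A Secret Weight Makes the Flajolet-Martin Sketch Private: A Short Proof of Private Counting in Small Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Song and Thakurta proved that the number of distinct elements in a stream over $[u]$ can be estimated with $(\varepsilon,\delta)$-differential privacy, multiplicative error $1\pm\gamma$ and additive error $O(\sqrt{\ln(1/\delta)}/\varepsilon)$. Their algorithm uses $O(\ln(\ln(u)/\gamma)/\gamma^2)$ bits and an ideal hash function. We give a simpler proof of this theorem. It also gives more: in the same space, we obtain pure $\varepsilon$-differential privacy and the optimal additive error $O(1/\varepsilon)$.

We insert every element into a Flajolet-Martin (FM) sketch with one common, secret, random weight. The whole sketch is then a post-processing of a single number, the logarithm of the padded count plus Laplace noise. The privacy proof needs no analysis of individual registers, no lower bound on their values, and no composition theorem.

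Finally, we give a short proof for the original, unweighted algorithm, and correct the dependence on the failure probability in its published guarantee.

## 1 Introduction

How many different items occur in a long stream? An exact answer takes memory linear in their number. The FM sketch [11] gives a $(1\pm\gamma)$-approximation using about $1/\gamma^2$ small registers, each holding the largest hash value seen so far. When the items are people, one also wants the answer to reveal little about any one of them.

Smith, Song and Thakurta [19] showed that this privacy costs no extra space. They pad the stream with "phantom" elements and impose a floor on each register. They then compare the densities of floored maxima of uniform variables, transfer the comparison to geometric variables, and compose over the registers through Rényi differential privacy. A further argument shows that the floor does not harm accuracy. Dickens, Thaler and Ting [6] later analyzed a general class of sketches without composition. Their analysis needs about $1/(\varepsilon\gamma^2)$ phantoms, too many to recover the additive error of [19].

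In this paper we give a proof that avoids these steps, by making the sketch depend on the data through one noisy number.

**Problem definition:** A stream $D$ has entries in $[u]$, where $u\ge3$, and $\mathbb F_0(D)$ is the number of distinct entries. Let $\gamma,\beta\in(0,1)$. An algorithm $\mathcal A$ has *multiplicative error $\gamma$, additive error $A$ and failure probability $\beta$* if, for every $D$, with probability at least $1-\beta$,

$$\frac{\mathbb F_0(D)}{1+\gamma}-A\;\le\;\mathcal A(D)\;\le\;(1+\gamma)\,\mathbb F_0(D)+A .$$

The default is $\beta=1/3$. Two streams are *neighbors* if they differ in one record, so their distinct counts differ by at most one. As in [19], the hash function is ideal and secret, and we do not charge for the space to store or evaluate it.

**Definition 1.1** (Differential privacy [7, 8])**.** *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. We write $\varepsilon$-DP when $\delta=0$.*

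**Our Contributions:** The main result of [19] (Theorems 2.5–2.7 there) is an $(\varepsilon,\delta)$-DP sketch with multiplicative error $\gamma$, additive error $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ for $\varepsilon<1$, and space $O(\ln(\ln(u)/\gamma)/\gamma^2)$. Section 2.2 proves this with $\delta=0$ and additive error $O(1/\varepsilon)$. The space and update time are the same up to constants, and the entire sketch may still be published. Table 1 compares the arguments.

Table 1: Private sketches with $\Theta(1/\gamma^2)$ registers, for $\beta=1/3$. (†) Obtained by multiplying the number of phantoms required in [6] by $\gamma$.

| Analysis | Privacy | Additive error | Register floor | Privacy argument |
|---|---|---|---|---|
| Section 2.2 | $\varepsilon$-DP | $O(1/\varepsilon)$ | No | One Laplace density ratio |
| [19] | $(\varepsilon,\delta)$-DP | $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ | Yes | Lemma on maxima, Rényi composition |
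| [19] | $\varepsilon$-DP | $O(1/(\varepsilon\gamma))$ | Yes | Lemma on maxima, basic composition |
| [6] | $\varepsilon$-DP | $O(1/(\varepsilon\gamma))$† | No (down-sampling) | Counting items that affect the sketch |

The maximum of $n$ independent variables with CDF $F$ has CDF $F^n$. Suppose we draw hash values from $F^w$ instead, and add $k$ phantoms. Each register then has CDF $F^{w(n+k)}$. In other words,

*a secret random weight $w$ multiplies the padded count by noise, although the algorithm never learns the count.*

We take $\ln w$ to be a Laplace variable of scale $1/(\varepsilon k)$, which hides a unit change in $n$. For $k\approx1/(\varepsilon\gamma)$, the weight is typically $1\pm O(\gamma)$, and the phantoms contribute error $\gamma k\approx1/\varepsilon$.

This proof changes the hash distribution. To cover the statement about the unmodified algorithm of [19] as well, Section 2.3 proves it directly. There the privacy argument is a compact arrangement of known ideas. The only outside results used in either proof are Hoeffding's bounds.

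One correction to [19] is needed when $\beta\to0$. It takes the number of registers proportional to $\sqrt{\ln(1/\beta)}$, and so states an additive error proportional to $\ln^{1/4}(1/\beta)$. Appendix B.3 shows that no algorithm meets that error bound. The correct factors for that algorithm are $\ln(1/\beta)$ and $\sqrt{\ln(1/\beta)}$, and we prove this version. The bounds for constant $\beta$ are unaffected.

The phantoms and the quantile estimator come from [19], and Lemma 2.2 adapts its accuracy proof to real-valued counts. That a sketch's distribution depends only on the count underlies both [19] and [6]. Laplace noise on a logarithmic scale is known [15], including for shifted counts [12], and weighting a sketch through its hash distribution is standard [4]. Our contribution is to combine these ideas by hiding the noise in the weight. We know of no earlier use of this combination. Appendix A discusses other work.

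## 2 Counting Distinct Elements with One Laplace Variable

Section 2.1 describes the weighted sketch and its accuracy. Section 2.2 makes it private, and Section 2.3 treats the original algorithm.

We use two facts due to Hoeffding [14]. Let $X$ take values in an interval of length $c$.

- **(H1)** $\mathbb E\,e^{X-\mathbb EX}\le e^{c^2/8}$.
- **(H2)** For $t>0$, a sum of $m$ independent copies of $X$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/(mc^2)}$. The same bound holds for deviations below the mean.

### 2.1 Revisiting the Flajolet-Martin Sketch, with Weights

Fix a resolution $\rho\in(0,1)$ and put $b=1+\rho$. For real $N>0$, let $G_N$ be the distribution on the positive integers with CDF

$$a\longmapsto(1-b^{-a})^N .$$

Thus $G_1$ is the geometric distribution used in [19]. The maximum of independent samples from $G_N$ and $G_{N'}$ has distribution $G_{N+N'}$, because the CDFs multiply. If $U$ is uniform on $(0,1)$, then

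$$g_N(U)=\left\lceil-\log_b\left(1-U^{1/N}\right)\right\rceil$$

has distribution $G_N$, since $g_N(U)\le a$ exactly when $U\le(1-b^{-a})^N$.

**Assumption 2.1** (Ideal uniform hash function)**.** *The hash values $U_j(x)$, for $0\le j\le m$ and $0\le x\le u$, are independent, uniform on $(0,1)$, and secret.*

---

**Algorithm 1** $\mathcal A_{\mathsf{FM}}$: Weighted FM sketch

**Input:** stream $D$, resolution $\rho$, number of registers $m$, real padding $k>0$, weight $w>0$.

1. For each $j\in[m]$, set $\alpha_j\leftarrow g_{wk}(U_j(0))$. {This inserts the phantoms.}
2. For each record $d$ of $D$ and each $j\in[m]$, set $\alpha_j\leftarrow\max\{\alpha_j,\,g_w(U_j(d))\}$.
3. Return $\alpha=(\alpha_1,\dots,\alpha_m)$.

---

Repeated records have no effect. Hence, for fixed $w$,

$$\alpha_1,\dots,\alpha_m\ \text{ are i.i.d. with distribution } G_N,\qquad N=w\,(\mathbb F_0(D)+k). \tag{1}$$

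Let $q=\frac1e-\frac\rho{12}$. Define the estimator $\mathsf{Est}(\alpha)=b^{\hat\alpha}$, where $\hat\alpha$ is the $\lceil qm\rceil$-th smallest register. The next lemma is proved in Appendix B.1.

**Lemma 2.2** (Utility of the non-private sketch)**.** *Let $N>0$ be real, and let $\alpha_1,\dots,\alpha_m$ be i.i.d. from $G_N$. Except with probability at most $e^{-m\rho^2/72}+e^{-m\rho^2/25}$,*

$$N/b\;\le\;\mathsf{Est}(\alpha)\;\le\;b\,(N+1). \tag{2}$$

### 2.2 Differentially Private Weighted Sketch

We now draw the weight at random. It is computed from the otherwise unused value $U_0(0)$. It is therefore part of the hash function: fixed by the seed, independent of the data, and never updated.

---

**Algorithm 2** $\mathcal A_{\mathsf{DP}}$: Private distinct elements estimator

**Input:** stream $D$, accuracy $\gamma\in(0,1)$, privacy parameter $\varepsilon>0$, failure probability $\beta\in(0,1)$.

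1. Set $\rho\leftarrow\gamma/3$, $\;k\leftarrow\ln(2/\beta)/(\rho\varepsilon)$ and $m\leftarrow\lceil72\ln(4/\beta)/\rho^2\rceil$.
2. Use $U_0(0)$ to sample $Z$ with density $\frac{\varepsilon k}{2}e^{-\varepsilon k|z|}$. {$Z$ stays secret.}
3. Set $\alpha\leftarrow\mathcal A_{\mathsf{FM}}(D,\rho,m,k,e^Z)$.
4. Return $\mathsf{Est}(\alpha)-k$.

---

**Theorem 2.3** (Privacy)**.** *Under Assumption 2.1, the whole vector $\alpha$ in Algorithm 2 is $\varepsilon$-DP, and hence so is the output.*

*Proof.* Let $Y=\ln(\mathbb F_0(D)+k)+Z$. By (1), given $Y=y$, the registers are i.i.d. from $G_{e^y}$, whatever $D$ is. So for every set $S$,

$$\Pr[\alpha\in S]=\int_{\mathbb R}G_{e^y}^{\otimes m}(S)\cdot\frac{\varepsilon k}{2}\,e^{-\varepsilon k\,|y-\ln(\mathbb F_0(D)+k)|}\,dy .$$

Replacing $D$ by a neighbor moves $\ln(\mathbb F_0(D)+k)$ by at most $\ln(1+1/k)\le1/k$. This multiplies the integrand by at most $e^\varepsilon$. $\square$

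The weight is close to $1$ with high probability, so accuracy follows from Lemma 2.2. Appendix B.2 has the calculation.

**Theorem 2.4** (Utility of the private sketch)**.** *Under Assumption 2.1, Algorithm 2 has multiplicative error $\gamma$, failure probability $\beta$ and additive error*

$$\gamma k+2=\frac{3\ln(2/\beta)}{\varepsilon}+2 .$$

**Theorem 2.5** (Space complexity)**.** *The guarantees of Theorems 2.3 and 2.4 can be met with $O\big(\ln(2/\beta)\cdot\ln(\ln(u)/\gamma)/\gamma^2\big)$ bits and $O(\ln(2/\beta)/\gamma^2)$ hash evaluations per record.*

*Proof.* If $\gamma k\ge u$, the constant output $0$ meets both guarantees. Otherwise, cap every register at $c=\lceil\log_b(3u/\gamma)\rceil$. Capping during the stream is the same as capping at the end, so privacy is preserved.

The cap replaces $\mathsf{Est}(\alpha)$ by $\min\{\mathsf{Est}(\alpha),b^c\}$. The proof of Theorem 2.4 uses (2) only when $|Z|\le\rho$. In that case $N\le e^{1/3}(u+k)\le3u/\gamma\le b^c$, so (2) is preserved too. Each of the $m$ registers now takes $O(\ln c)=O(\ln(\ln(u)/\gamma))$ bits. $\square$

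Taking $\beta=1/3$ in Theorems 2.3–2.5 gives the result announced in the abstract.

**An $(\varepsilon,\delta)$-DP variant:** Suppose $\varepsilon\le1$ and $\beta<\delta$. Take $k=\ln(4/\delta)/(\rho\varepsilon)$, which is allowed because the proof of Theorem 2.3 works for every $k>0$. Reset $Z$ to $0$ whenever $|Z|>\rho$. This event has probability $\delta/4$, and $(1+e^\varepsilon)\delta/4\le\delta$, so the result is $(\varepsilon,\delta)$-DP. Now $|Z|\le\rho$ always holds, and the proof of Theorem 2.4 gives additive error $3\ln(4/\delta)/\varepsilon+2$.

For all $\beta,\delta\le1/2$, one of the two versions therefore has additive error $O(\min\{\ln(1/\beta),\ln(1/\delta)\}/\varepsilon)$. This is within the corrected bound $O(\sqrt{\ln(1/\beta)\ln(1/\delta)}/\varepsilon)$ of [19].

### 2.3 From Random Weights Back to the Original Sketch

Nothing above depends on this section. Given $m$, $\varepsilon>0$ and $\delta\in(0,1)$, put $w=1$, $\rho=\gamma$, $L=\ln(1/\delta)$, and

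$$\eta=\frac{\varepsilon}{4\sqrt{mL}},\qquad k=\left\lceil\frac1{e^\eta-1}\right\rceil,\qquad a_{\min}=\left\lceil\log_b\frac1{1-e^{-\eta}}\right\rceil .$$

Run Algorithm 1, raise every register to at least $a_{\min}$, and return $\mathsf{Est}(\alpha)-k$. The registers and the output have exactly the same distribution as in [19, Algorithm 3].

**Theorem 2.6** (The original sketch)**.** *Under Assumption 2.1:*

1. *Each register is $\eta$-DP.*
2. *The vector of registers is $(\varepsilon,\delta)$-DP whenever $\varepsilon\le2L$.*
3. *The output has multiplicative error $\gamma$, additive error $\gamma k+2\le4\gamma\sqrt{mL}/\varepsilon+3$, and failure probability at most $e^{-m\gamma^2/72}+e^{-m\gamma^2/25}$.*

Part 1 uses the insertion and deletion viewpoint of [6]. Part 2 is the composition argument of [9], with the bound on the mean loss from [2].

*Proof.* (1) A register is distributed as $M_N=\max\{a_{\min},X_1,\dots,X_N\}$, where the $X_i$ are i.i.d. from $G_1$ and $N=\mathbb F_0(D)+k$. We compare $M_N$ with $M_{N+1}$.

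The event $X_{N+1}\le a_{\min}$ is independent of $M_N$, has probability at least $e^{-\eta}$, and forces $M_{N+1}=M_N$. So $\Pr[M_{N+1}\in S]\ge e^{-\eta}\Pr[M_N\in S]$.

Conversely, delete one of $X_1,\dots,X_{N+1}$ uniformly at random. Whatever their values, the maximum survives with probability at least $N/(N+1)\ge e^{-\eta}$. So $\Pr[M_N\in S]\ge e^{-\eta}\Pr[M_{N+1}\in S]$.

(2) Let $P$ and $Q$ be the distributions of a register on two neighbors, and put $\ell=\ln(P/Q)$ on their common support. Then $|\ell|\le\eta$ and $\mathbb E_Pe^{-\ell}=1$, so (H1) applied to $-\ell$ gives $\mathbb E_P\ell\le\eta^2/2$. By (H2), outside a set of $P^{\otimes m}$-probability at most $\delta$,

$$\sum_{j=1}^m\ell(\alpha_j)\le\frac{m\eta^2}2+\eta\sqrt{2mL}=\frac{\varepsilon^2}{32L}+\frac{\varepsilon}{\sqrt8}\le\varepsilon .$$

Outside that set, $P^{\otimes m}\le e^\varepsilon Q^{\otimes m}$ pointwise, which proves the claim.

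(3) The floor replaces $\mathsf{Est}(\alpha)$ by $\max\{\mathsf{Est}(\alpha),b^{a_{\min}}\}$. This preserves (2), because

$$b^{a_{\min}}\le\frac b{1-e^{-\eta}}=b\left(1+\frac1{e^\eta-1}\right)\le b\,(N+1).$$

Now apply Lemma 2.2, subtract $k$ in (2), and use $k\le1+1/\eta$. $\square$

**Parameters:** Let $\varepsilon\le\min\{1,2L\}$, so that $\sqrt L/\varepsilon\ge1/\sqrt2$. Taking $m=\lceil72\ln(2/\beta)/\gamma^2\rceil$ gives failure probability $\beta$ and additive error $O(\sqrt{\ln(1/\delta)\ln(2/\beta)}/\varepsilon)$. For $\beta=1/3$, the value of $m$ in [19] also works, since it exceeds $100/\gamma^2$ and $e^{-100/72}+e^{-4}<1/3$. The capping argument of Theorem 2.5 gives the space bound.

Setting $\eta=\varepsilon/m$ instead makes $\sum_j\ell(\alpha_j)\le\varepsilon$ always. This recovers the pure variant of [19], with additive error $O(1/(\varepsilon\gamma))$. Part 1 uses only $\Pr[X_i\le a_{\min}]\ge e^{-\eta}$ and $N\ge1/(e^\eta-1)$. It therefore also proves the structural result of [19] on maxima, for every distribution on the reals.

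## Broader Impact

A short privacy proof is easier to audit. The guarantees here cover one release of a sketch built with a fresh, secret, ideal hash function. They do not cover revealing the weight or reusing the seed. An implementation must also account for finite precision and pseudorandomness; see [19, Section 2.3].

## A Other Related Work

Concurrently with [19], Choi et al. [3] proved that a sketch with a secret hash function is private on streams with enough distinct elements. Desfontaines et al. [5] showed that ordinary sketches leak membership when the hash function is known. The sketches of [13, 17] allow a public hash function by randomizing the stored bits, a setting we do not address.

The general transformations of [1, 20] add noise to the output of an approximation algorithm. They run that algorithm at accuracy about $\varepsilon\gamma$, which here would multiply the space by about $1/\varepsilon^2$. We avoid this cost because the sketch's error arises after the noise and does not need to be hidden.

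Łukasiewicz and Uznański [16] simplify non-private cardinality estimation using a family of distributions closed under maxima. Pettie and Wang [18] give each register its own random offset to remove periodic effects of rounding. Our weight resembles such an offset, but it is shared by all registers and kept secret. Fitzsimons [10] studies Gaussian noise on the logarithm of a shifted count when the count is known exactly.

## B Missing Proofs

### B.1 Proof of Lemma 2.2

*Proof.* For the upper bound, let $a=\lceil\log_b(N+1)\rceil$, so that $N+1\le b^a\le b(N+1)$. Then

$$\Pr[\alpha_j\le a]\ge\left(1-\frac1{N+1}\right)^N=\left(1+\frac1N\right)^{-N}\ge\frac1e=q+\frac\rho{12}.$$

The upper bound in (2) can fail only if fewer than $qm$ registers are at most $a$. By (H2), this has probability at most $e^{-m\rho^2/72}$.

For the lower bound, every positive integer $a$ with $b^a<N/b$ satisfies $(1-b^{-a})^N\le e^{-Nb^{-a}}\le e^{-1-\rho}$. By convexity of $e^{-1-\rho}$ on $[0,1]$,

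$$\Pr[b^{\alpha_j}<N/b]\le e^{-1-\rho}\le\frac1e-\left(\frac1e-\frac1{e^2}\right)\rho\le q-\frac\rho7 .$$

The lower bound in (2) can fail only if at least $qm$ registers have $b^{\alpha_j}<N/b$. By (H2), this has probability at most $e^{-2m\rho^2/49}\le e^{-m\rho^2/25}$. $\square$

### B.2 Proof of Theorem 2.4

*Proof.* Write $n=\mathbb F_0(D)$. We have $\Pr[|Z|>\rho]=e^{-\varepsilon k\rho}=\beta/2$. Given $Z$, Lemma 2.2 shows that (2) fails for $N=e^Z(n+k)$ with probability at most $2e^{-m\rho^2/72}\le\beta/2$.

Suppose neither event occurs. We have $be^\rho\le e^{2\gamma/3}\le1+\gamma$, by convexity and $e^{2/3}<2$. So (2) gives

$$\frac{n+k}{1+\gamma}\le\mathsf{Est}(\alpha)\le(1+\gamma)(n+k)+2 .$$

Subtracting $k$ places the output between $\frac n{1+\gamma}-\gamma k$ and $(1+\gamma)n+\gamma k+2$. $\square$

### B.3 Optimality and the Dependence on $\beta$

This is the standard group privacy argument. Consider any $(\varepsilon,\delta)$-DP algorithm with multiplicative error $\gamma<1$, additive error $A$ and failure probability $\beta$. Put $s=\lfloor4A\rfloor+1$, and suppose $u\ge s$. The output exceeds $A$ with probability at most $\beta$ on the empty stream, and with probability at least $1-\beta$ on a stream of $s$ distinct records. Applying Definition 1.1 $s$ times gives

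$$1-\beta\le e^{\varepsilon s}(\beta+s\delta).$$

For $\delta=0$, $\beta=1/3$ and $\varepsilon\le1/2$, this forces $A=\Omega(1/\varepsilon)$, matching Theorem 2.4. For $\varepsilon=1/2$ and $\delta=\beta\to0$, it forces $A=\Omega(\ln(1/\beta))$. The bound printed in [19, Theorem 2.6] would give $A=O(\ln^{3/4}(1/\beta))$, so no algorithm attains it.

The algorithm of [19] also needs $m=\Omega(\ln(1/\beta))$. Each of its registers independently has $b^{\alpha_j}>4N$ with probability at least $1-e^{-1/4}>1/5$. If all of them do, the output exceeds $4\,\mathbb F_0(D)$, which violates the guarantee once $\mathbb F_0(D)$ is large. Hence $\beta\ge5^{-m}$.
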